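# The Price of Testing Goodness of Fit with Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Stein test consults its target only through the gradient of the log density at the observations. We determine how powerful any test with this access can be, for Gaussian targets and shifted alternatives. In dimension $d$, a test that knows the target detects a shift of constant Mahalanobis length with order $\sqrt d$ observations. With scores alone, the optimal number is of order $\min\{\kappa\sqrt d,\,d^{2/3}\}$, where $\kappa$ is the condition number. The kernel Stein statistic pays the factor $\kappa$ for every nonnegative translation-invariant kernel. We give a statistic that attains $d^{2/3}$ for every $\kappa$ and has an exact chi-squared null distribution. Over all Gaussian targets, its asymptotic power is optimal even among tests that make $o(d)$ further adaptive score evaluations. We also give matching bounds on the value of model samples, and extend the rate $d^{2/3}$ to a nonparametric class of log-concave targets.

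## 1 Introduction

Many statistical models specify a density $p$ on $\mathbb R^d$ only up to a constant. To test whether observations $Z_1,\dots,Z_n\sim q$ come from such a model, Chwialkowski, Strathmann and Gretton (2016) and Liu, Lee and Jordan (2016) use the score $s_p=\nabla\log p$. Their kernel Stein test is a function of the pairs $(Z_i,s_p(Z_i))$. The same is true of the graph Stein discrepancy (Gorham and Mackey, 2015), of aggregated tests (Schrab et al., 2022), and of tests with learned test functions (Grathwohl et al., 2020).

Two experiments of Chwialkowski et al. raise the question of what this economy costs. In one, the target is normal and a single coordinate of the data is displaced. As the dimension grows, the Stein test falls behind the test of Baringhaus and Henze (1988), which integrates against the target. In the other, the Stein test performs comparably to that of Lloyd and Ghahramani (2015), which draws samples from the model. Experiments cannot tell us whether a better use of the scores would always close the first gap, or whether model samples can always be dispensed with.

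We show that both answers are negative, already for Gaussian targets, and we quantify the loss. Suppose a test receives $n$ observations and $r$ model samples, together with their scores, and may evaluate the score at $m$ further points. The smallest Mahalanobis shift $\varepsilon_*$ that can be detected satisfies
$$
\varepsilon_*^2\;\asymp\;\frac{\sqrt d}{n}\,\max\left\{1,\ \min\left\{\frac{\kappa}{(m+1)^2},\ \sqrt{\frac dn},\ \sqrt{\frac nr}\right\}\right\}. \tag{1}
$$
The constants are universal. The formula holds for all $d,\kappa,r$ and $n\ge4$ when $m=0$, and for the range of $m$ given in Theorem 2.3. The factor $\sqrt d/n$ is the classical rate for a known target (Ingster and Suslina, 2003). The term $\sqrt{d/n}$ limits the effect of conditioning, even though the sample is far too small to estimate a preconditioner.

Existing minimax results for kernel Stein methods address different questions. Hagrass et al. (2024) obtain testing rates for a fixed target. Cribeiro-Ramallo et al. (2025) and Gogolashvili (2026) obtain lower bounds for estimating the discrepancy. These lower bounds hold even when the target is known completely, so they do not measure the cost of restricted access. Huang et al. (2023) analyse particular kernel statistics under Gaussian shifts in high dimension. Gerber and Polyanskiy (2024) study trade-offs between observed and simulated samples, without scores. To our knowledge, neither (1) nor the exponent $2/3$ for this problem has appeared before.

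Several of our tools come from earlier work. Our statistic is related to the pseudo-inverse and random projection versions of Hotelling's test (Srivastava, 2007; Lopes et al., 2011). The scores let us project in the geometry of the target. Choosing a Stein test function on part of the sample follows Grathwohl et al. (2020). The lower bounds use the stability of Wishart matrices under adaptive queries, as in Braverman et al. (2020). They also use a reduction to Krylov data and Chebyshev moment matching, as in Chewi et al. (2023). The additional difficulty here is that the test receives exact Gaussian samples, which the algorithms in those papers cannot cheaply produce. We prove the versions that we need.

**Paper outline.** Section 2 defines the tests and states the results. Section 3 contains the main proofs, and Section 4 returns to the two comparisons above. The remaining proofs are in the Appendix.

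## 2 Test Definitions and Lower Bounds

This section describes the results, with the arguments deferred to Section 3. Throughout, $c$ and $C$ are positive universal constants unless stated otherwise, and $\Phi(z_\alpha)=1-\alpha$, where $\Phi$ is the standard normal distribution function.

### 2.1 Access to the Target

An *$(n,m,r)$-test* receives $n$ draws from $q$ and $r$ draws from $p$, all independent, and the value of $s_p$ at each of them. It may then evaluate $s_p$ at $m$ further points, chosen adaptively. It may be randomised, and its computation is unrestricted. The kernel Stein test is an $(n,0,0)$-test, for any data-driven choice of kernel and bootstrap.

Let $\mathcal G_\kappa$ consist of the targets $p=\mathcal N(\mu,A^{-1})$ with $\mu\in\mathbb R^d$ and $\kappa^{-1}I\preceq A\preceq I$. Let $\mathcal G_\infty$ consist of all nondegenerate Gaussians. The score is $s_p(x)=-A(x-\mu)$. It determines all differences of the log density between evaluated points, so unnormalised density values would add nothing.

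The alternatives are $q=\mathcal N(\mu+\delta,A^{-1})$. A test has *level $\alpha$* on $\mathcal G_\kappa$ if it rejects with probability at most $\alpha$ whenever $q=p\in\mathcal G_\kappa$. Its *power at distance $\varepsilon$* is the infimum of its rejection probability over $p\in\mathcal G_\kappa$ and $\delta^\top A\delta\ge\varepsilon^2$.

We first record how the kernel Stein statistic behaves. For a kernel $k(x,y)=\varphi(x-y)$, it is $V_n=n^{-2}\sum_{i,j}h_p(Z_i,Z_j)$, where
$$
h_p(x,y)=\varphi(x-y)\,s_p(x)^\top s_p(y)+(s_p(y)-s_p(x))^\top\nabla\varphi(x-y)-\Delta\varphi(x-y).
$$

**Proposition 2.1.** *Let $d\ge3$, $n\ge2$, $\kappa<\infty$ and $\varepsilon>0$. There are $p\in\mathcal G_\kappa$ and an alternative $q$ at distance $\varepsilon$ with the following property. For every twice differentiable kernel $\varphi\ge0$ with $\varphi(0)>0$, and every threshold $x$,*
$$
P_q(V_n>x)\le P_p(V_n>x)+\frac{Cn\varepsilon(\varepsilon+\sqrt{\log n})}{\kappa\sqrt d}.
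$$

Here the kernel and the threshold may be chosen with full knowledge of $p$. In particular, whitening the distances inside the kernel does not remove the factor $\kappa$.

### 2.2 A Projection Test

Let $\bar S=n^{-1}\sum_i s_p(Z_i)$. With $A$ known, one would use $n\bar S^\top A^{-1}\bar S$. The scores reveal the action of $A$ only on differences of observations, so we restrict the statistic to their span.

Let $Y$ have columns $Z_i-Z_n$ for $i<n$. The columns of $AY$ are $s_p(Z_n)-s_p(Z_i)$, and are therefore observed. Define
$$
Q_n=n\,\bar S^\top Y\,(Y^\top AY)^{+}\,Y^\top\bar S,
$$
where $+$ denotes the pseudo-inverse.

**Theorem 2.2.** *For every $p\in\mathcal G_\infty$ and $n\ge2$, the null distribution of $Q_n$ is $\chi^2_\nu$, with $\nu=\min\{n-1,d\}$.*

*Suppose that $n\to\infty$, $n+m=o(d)$ and $n^{3/2}\varepsilon^2/d\to\gamma\in(0,\infty)$. Then the power at distance $\varepsilon$ of the level-$\alpha$ test based on $Q_n$ converges to*
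$$
\Phi\big(\gamma/\sqrt2-z_\alpha\big).
$$
*For every sequence of $(n,m,0)$-tests of level $\alpha+o(1)$ on $\mathcal G_\infty$, the limit superior of the power at distance $\varepsilon$ is at most this value.*

After whitening, the differences span a uniformly random subspace. It retains a fraction about $n/d$ of the signal $n\varepsilon^2$, against noise of order $\sqrt n$. Equating the two gives $n\asymp d^{2/3}\varepsilon^{-4/3}$. The lower bound says that, in the worst case, nothing else in the scores is useful.

### 2.3 Further Evaluations and Model Samples

Let $\varepsilon_*$ be the infimum of the distances at which some $(n,m,r)$-test of level $0.05$ on $\mathcal G_\kappa$ has power at least $0.9$. We read $\sqrt{n/0}$ as $\infty$.

**Theorem 2.3.** *Let $n\ge4$, $d\ge1$, $r\ge0$ and $1\le\kappa\le\infty$. The upper bound in (1) holds for every $m\ge0$. The lower bound in (1) holds in each of the following cases:*

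1. *$\kappa<\infty$ and $m\le\min\{n,\,d/(100n)\}$;*
2. *$\kappa=\infty$ and $m\le d/2$.*

The range in the second case is optimal up to a constant, since $d$ further evaluations determine the target. For finite $\kappa$, we do not know whether (1) remains sharp for all $m$ between the two ranges.

### 2.4 Non-Gaussian Targets

The improvement over the kernel statistic does not depend on the score being linear. Put $j=\lfloor n/4\rfloor$, let $\bar S_1$ be the mean of the first $j$ scores, and set
$$
Y_l=\frac{Z_{j+l}-Z_{2j+l}}{\sqrt2},\qquad w=\frac1j\sum_{l=1}^jY_lY_l^\top\bar S_1 .
$$
Thus $w$ is the mean score multiplied by a sample covariance matrix, which may be singular. The Stein operator applied to the constant vector field $w$ gives $w^\top s_p$. Evaluate this on the last group, $x_l=w^\top s_p(Z_{3j+l})$, and reject when
$$
\tau_n=\sum_l x_l\Big/\Big(\sum_lx_l^2\Big)^{1/2}>z_\alpha .
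$$

**Theorem 2.4.** *Fix $L\ge1$ and let $n\to\infty$, with $d,p,q$ depending on $n$. Suppose that for some unknown positive definite $H$, both $-\nabla^2\log p$ and $-\nabla^2\log q$ lie between $H$ and $LH$ everywhere. If $q=p$, the rejection probability tends to $\alpha$. It tends to one if $\eta=\mathbb E_qs_p(Z)$ satisfies*
$$
\frac{\eta^\top H^{-1}\eta}{d/n^{3/2}+\sqrt d/n}\to\infty .
$$
*When $q$ is the translate of $p$ by $\delta$, we have $\eta^\top H^{-1}\eta\ge\delta^\top H\delta$.*

This class contains every Gaussian target, so the rate is optimal by Theorem 2.3.

## 3 Proofs of the Main Results

Write $\theta=A^{1/2}\delta$. If $\bar Z$ is the mean of $j$ observations, then $g=A^{1/2}(\bar Z-\mu)\sim\mathcal N(\theta,I/j)$, and their mean score is $-A^{1/2}g$.

### 3.1 Upper Bounds

**The projection test.** We have $Q_n=n\|\Pi g\|^2$, where $\Pi$ is the orthogonal projection onto the column space of $A^{1/2}Y$. This space has dimension $\nu$, is uniformly distributed, and is independent of $g$. Given $\Pi$, the statistic is therefore noncentral $\chi^2_\nu$ with noncentrality $n\|\Pi\theta\|^2$. This proves the claim about the null distribution. Moreover,
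$$
\|\Pi\theta\|^2\overset{d}{=}\|\theta\|^2\,\frac{\xi_1^2+\dots+\xi_\nu^2}{\xi_1^2+\dots+\xi_d^2},
$$
with $\xi_i$ independent standard normal variables.

The power increases with $\|\theta\|$. In the regime of Theorem 2.2, at $\|\theta\|=\varepsilon$, the noncentrality is $(\gamma+o_P(1))\sqrt n$. Hence $(Q_n-\nu)/\sqrt{2\nu}$ converges to $\mathcal N(\gamma/\sqrt2,1)$, which gives the stated power.

In general, the ratio above exceeds $c\nu/d$ with probability $0.99$. By Chebyshev's inequality, a noncentrality of $C\sqrt\nu$ gives power $0.95$. Thus
$$
\varepsilon_*^2\le \frac{Cd}{n\sqrt\nu}\le C'\frac{\sqrt d}{n}\max\{1,\sqrt{d/n}\}.
$$
This settles the upper bound in (1) for $n>d$. Assume now that $n\le d$.

For the other two terms, split off two groups of $j=\lfloor n/2\rfloor$ observations. We construct a vector $w\neq0$ without using the second group, and apply the two-sided Student test to the values $w^\top s_p(Z_i)$ in that group. Given $w$, these are i.i.d. normal, so the level is exact. With $u=\pm A^{1/2}w$, the conditional power is at least $0.99$ when
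$$
j\,(u^\top\theta)^2\ge C\|u\|^2. \tag{2}
$$

**Further evaluations.** We may take $2\le\kappa<\infty$. Let $\mathsf T$ be the Chebyshev polynomial of degree $m+1$, and put
$$
F(\lambda)=1-\mathsf T\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big)\Big/\,\mathsf T\Big(\frac{\kappa+1}{\kappa-1}\Big).
$$
Since $\mathsf T(1+x)\ge1+(m+1)^2x$ for $x\ge0$, on $[\kappa^{-1},1]$ we have
$$
\phi\le F\le2,\qquad \phi^{-1}=1+\frac{\kappa}{2(m+1)^2}.
$$
As $F(0)=0$, the function $F(\lambda)/\lambda$ is a polynomial of degree $m$. Apply this polynomial in $A$ to the mean score of the first group, and call the result $w$. This takes $m$ products $Ax=s_p(Z_1)-s_p(Z_1+x)$, and gives $u=F(A)g$.

Put $a=\theta^\top F(A)\theta\ge\phi\|\theta\|^2$. Then $u^\top\theta$ has mean $a$ and variance at most $2a/j$, while $\mathbb E\|u\|^2\le2a+4d/j$. If $ja\ge C'\sqrt d$, the inequalities of Chebyshev and Markov give (2) with probability $0.95$. Hence $\varepsilon_*^2\le C\sqrt d/(n\phi)$.

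**Model samples.** For $r\ge1$, let $w$ be the mean of the first group minus the mean of the model samples. Then $u\sim\mathcal N(\theta,\sigma^2I)$ with $\sigma^2=1/j+1/r$. Condition (2) holds with probability $0.95$ if
$$
\|\theta\|^2\ge C'\sigma^2\quad\text{and}\quad j\|\theta\|^4\ge C'\sigma^2d.
$$
Since $n\le d$, both follow from $\|\theta\|^2\ge C(\sqrt d/n)\max\{1,\sqrt{n/r}\}$.

Choosing the best of the three tests proves the upper bound in (1). ∎

### 3.2 Reduction to a Matrix Problem

Put $N=n+r-1$. Let $(A,B)$ be a random pair of matrices such that $A$ is an admissible precision matrix for $\mathcal G_\kappa$, $0\preceq B\preceq A$, and $\dim\ker(A-B)\ge d_0$.

In the experiment $\mathcal E_t$, we draw, independently given $(A,B)$,
$$
Y_1,\dots,Y_N\sim\mathcal N(0,A^{-1}),\qquad v\sim\mathcal N(0,A+tB).
$$
An algorithm sees $v$, all $Y_l$ and all $AY_l$, and then obtains $m$ adaptively chosen products $Ax$. We call everything it sees its *transcript*. Let $\beta_t(\alpha)$ be the supremum of the powers of level-$\alpha$ tests of $\mathcal E_0$ against $\mathcal E_t$. This function is concave in $\alpha$, and hence continuous on $(0,1)$.

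**Lemma 3.1.** *Let $r\le n$ and $0<t\le1$. Every $(n,m,r)$-test of level $\alpha$ on $\mathcal G_\kappa$ has power at distance $\varepsilon$ at most*
$$
\beta_t(\alpha)+t\sqrt{dr/n}+P\big(t\chi^2_{d_0}<n\varepsilon^2\big).
$$

*Proof.* Draw $\mu\sim\mathcal N(0,\sigma^2I)$ independently of $(A,B)$. Under the alternative, draw
$$
\vartheta\sim\mathcal N(0,tJ),\qquad J=A^{-1/2}BA^{-1/2},\qquad \theta=\frac{\sqrt{n+r}}{n}\,\vartheta .
$$
We have $0\preceq J\preceq I$, and $J$ has eigenvalue one with multiplicity at least $d_0$. So the last term in the lemma bounds the probability that $\|\theta\|<\varepsilon$. It remains to bound the average power.

Let $\bar Z$ be the mean of all $n+r$ points, and put $v=\sqrt{n+r}\,A(\bar Z-\mu)$. The points are determined by $\bar Z$ and $N$ orthonormal contrasts $Y_l$, and
$$
s_p(x)=-v/\sqrt{n+r}-A(x-\bar Z).
$$
The test can therefore be run from $\bar Z$, $v$, the $Y_l$, the $AY_l$ and $m$ products with $A$.

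Condition on $A$, $\theta$ and the displacements of all points from $\mu$. Then $\bar Z\sim\mathcal N(e,\sigma^2I)$, where $e$ does not depend on $\sigma$. As $\sigma\to\infty$, we may replace $\bar Z$ by an independent $\mathcal N(0,\sigma^2I)$ vector at vanishing cost in total variation, under either hypothesis.

Under the null, the remaining variables have the law $\mathcal E_0$. Under the alternative, contrasts within either group are unchanged, and $u=A^{-1/2}v$ equals $u_0+\vartheta$ with $u_0$ standard normal. For $r=0$, this is exactly $\mathcal E_t$.

For $r\ge1$, there is also a contrast between the groups. Its whitened form is $y=y_0+\sqrt\rho\,\vartheta$, with $\rho=r/n\le1$ and $y_0$ an independent standard normal vector. Along an eigenvector of $tJ$ with eigenvalue $a\le t$,
$$
y\mid u\sim\mathcal N\Big(\frac{\sqrt\rho\,a\,u}{1+a},\ 1+\frac{\rho a}{1+a}\Big).
$$
The expected Kullback–Leibler divergence from $\mathcal N(0,1)$ is at most $\rho a^2/2+\rho^2a^2/4\le\rho t^2$. Sum over the $d$ directions and apply Pinsker's inequality. Replacing $y$ by an independent standard normal vector costs at most $t\sqrt{d\rho}$, and yields $\mathcal E_t$. ∎

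### 3.3 Unrestricted Condition Number

The following lemma, proved in the Appendix, says that a Wishart matrix hides small perturbations from adaptive queries.

**Lemma 3.2.** *Let $W=\sum_{i=1}^mg_ig_i^\top$, with $g_i$ independent standard normal vectors in a fixed space of dimension at least $m$. Consider the total variation distance between the transcripts of $m$ adaptive products with $W$ and with $W+R$. It tends to zero as $\|R\|\to0$, uniformly over deterministic symmetric $R$ and over algorithms.*

**Proposition 3.3.** *Let $\kappa=\infty$ and $d_0=d-N-m-1\ge1$. There is a family of pairs $(A,B)$, indexed by $\Lambda>0$, for which*
$$
\limsup_{\Lambda\to\infty}\beta_t(\alpha)\le P\big((1+t)\chi_N^2>c_{N,\alpha}\big),
$$
*where $c_{N,\alpha}$ is the upper $\alpha$-quantile of $\chi^2_N$.*

*Proof.* Take $B=I$ and $A=I+\Lambda G^\top G$. Here $G$ is an $(N+m+1)\times d$ matrix with density proportional to
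$$
\exp(-\|G\|_F^2/2)\,\det(A)^{-N/2}.
$$
This is integrable because $\det A\ge1$, and $\dim\ker(A-B)\ge d_0$.

The determinant is chosen to cancel the normalising constant of the samples. With $Y=(Y_1,\dots,Y_N)$, the joint density of $(G,Y)$ is proportional to
$$
\exp\big(-\tfrac12\|G\|_F^2-\tfrac12\|Y\|_F^2-\tfrac\Lambda2\|GY\|_F^2\big).
$$
Let $\Pi$ project onto the span of the $Y_l$, and let $E$ be the orthogonal complement of that span. Given $Y$ and $G\Pi$, the rows of $G(I-\Pi)$ are then independent standard normal vectors in $E$.

Represent $v$ as $\sqrt\Lambda\,G^\top z+\zeta$, where $z\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,(1+t)I)$ are independent of each other and of $(G,Y)$. Replacing $(G,z)$ by $(OG,Oz)$, with $O$ orthogonal, changes neither $A$ nor $v$. We use this freedom twice.

First, $G\Pi$ has rank at most $N$, so we can choose $O$ as a function of $G\Pi$ to make the last $m+1$ rows of $G\Pi$ vanish. Second, we rotate those rows so that the corresponding part of $z$ becomes $(b,0,\dots,0)$. Neither rotation changes the conditional law of $G(I-\Pi)$. Writing $G_1,z_1$ for the first $N$ rows, we obtain
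$$
A=I+\Lambda\big(G_1^\top G_1+gg^\top+W\big),\qquad v=\sqrt\Lambda\,\big(G_1^\top z_1+bg\big)+\zeta .
$$
Given $(Y,G_1,z_1)$, the variables $b,g,W,\zeta$ are independent. Here $b^2\sim\chi^2_{m+1}$, the vector $g$ is standard normal in $E$, and $W$ is a Wishart matrix on $E$ as in Lemma 3.2.

Reveal $Y,G_1,z_1,b$ and $\Pi\zeta$ to the algorithm. These determine $AY$. Observing $v$ is now equivalent to observing
$$
\hat g=g+\frac{(I-\Pi)\zeta}{b\sqrt\Lambda}.
$$
A product with $A$ can be computed from one product with $W+R$, where $R=gg^\top-\hat g\hat g^\top$.

The matrix $R$ is conditionally independent of $W$, and tends to zero in probability as $\Lambda\to\infty$. Condition on everything except $W$ and apply Lemma 3.2. We may replace $W+R$ by $W$ at vanishing cost in total variation. We may then replace $\hat g$ by $g$, again at vanishing cost, since given $b$ it is normal in $E$ with covariance $(1+(1+t)/(b^2\Lambda))I$.

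After these replacements, the only variable whose law depends on $t$ is $\Pi\zeta$. In an orthonormal basis of the span of $Y$, it is $\mathcal N(0,(1+t)I_N)$. The Neyman–Pearson lemma completes the proof. ∎

### 3.4 Bounded Condition Number

Now let $A=UDU^\top$ and $B=UD_0U^\top$, with $D,D_0$ fixed diagonal matrices and $U$ Haar orthogonal. Write $\tilde v=U^\top v$ and $\tilde Y_l=U^\top Y_l$. These vectors are independent of $U$. Let $\omega_1,\dots,\omega_m$ be additional independent standard normal vectors. The next lemma, also proved in the Appendix, adapts the reduction of Chewi et al. (2023).

**Lemma 3.4.** *The transcript of any algorithm in $\mathcal E_t$ can be simulated, by a procedure that does not depend on $t$, from the numbers*
$$
u^\top D^ju',\qquad u,u'\in\{\tilde v,\tilde Y_1,\dots,\tilde Y_N,\omega_1,\dots,\omega_m\},\quad 0\le j\le2m+2. \tag{3}
$$

**Proposition 3.5.** *Let $1<\kappa<\infty$, $r\le n$, $m\le n$ and $(m+1)n\le d/50$. There is a pair $(A,B)$ with $d_0\ge d/2$ for which*
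$$
\beta_t(\alpha)\le\alpha+Ct\Big(\sqrt n+\frac{(m+1)^2\sqrt d}{\kappa}\Big).
$$

*Proof.* We first choose the eigenvalues. Put $M=2m+3$ and $\lambda_0=\kappa^{-1}$. For $1\le i\le M$, put
$$
\psi_i=\frac{(2i-1)\pi}{4M},\qquad\lambda_i=\lambda_0+(1-\lambda_0)\sin^2\psi_i\ \ge\ \frac{i^2}{4M^2}.
$$
These are the Chebyshev nodes of $[\lambda_0,1]$. Their Lagrange weights at the left endpoint are $\ell_i=(-1)^{i-1}\cot(\psi_i)/M$. Therefore
$$
|\ell_i|\le\frac2i,\qquad\lambda_0^j=\sum_{i=1}^M\ell_i\lambda_i^j\quad(0\le j\le2m+2). \tag{4}
$$

For $i\ge1$, give $\lambda_i$ multiplicity $N+m+k_i$ in $D$, where $k_i=1+\lceil d/(8i^2)\rceil$. These multiplicities sum to at most
$$
M(N+m+2)+\frac{\pi^2d}{48}\le12(m+1)n+0.21d<\frac d2 .
$$
Give the remaining $d_0\ge d/2$ dimensions to $\lambda_0$. Let $D_0$ equal $\lambda_0$ on this eigenspace and zero elsewhere.

Condition on the $\tilde Y_l$ and $\omega_l$, whose law does not depend on $t$. Their components in the $i$th eigenspace almost surely span a subspace $F_i$ of dimension $N+m$. Write the component of $\tilde v$ in that eigenspace as $\sqrt{\lambda_i}\,(f_i+f_i')$, with $f_i\in F_i$ and $f_i'\perp F_i$. All these vectors are independent and normal. Their coordinates have variance $1+t$ for $i=0$, and variance one otherwise.

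The numbers (3) are determined by the $f_i$ and by the sums
$$
\Sigma_j=\sum_{i=0}^M\lambda_i^{j+1}\|f_i'\|^2,\qquad0\le j\le2m+2 .
$$
The sums are independent of the $f_i$. Among the $f_i$, only $f_0$ depends on $t$. By Pinsker's inequality, its law moves by at most $t\sqrt{N+m}\le Ct\sqrt n$ in total variation.

For the sums, write $\|f'_0\|^2=(1+t)X_0$ and $\|f_i'\|^2=X_i$ for $i\ge1$. The $X_i$ are independent chi-squared variables, with $\mathbb EX_0\le d$ and $X_i\sim\chi^2_{k_i}$ for $i\ge1$. By (4),
$$
\Sigma_j=\lambda_0^{j+1}X_0+\sum_{i=1}^M\lambda_i^{j+1}\Big(X_i+\frac{t\lambda_0\ell_i}{\lambda_i}X_0\Big).
$$
Thus the effect of $t$ on all the sums is reproduced by translating $X_1,\dots,X_M$.

For $k\ge2$, the $\chi^2_k$ density is unimodal and bounded by $C/\sqrt k$. Translation by $a$ therefore moves it by at most $C|a|/\sqrt k$ in total variation. Conditioning on $X_0$, the law of the sums moves by at most
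$$
Ct\lambda_0d\sum_{i=1}^M\frac{|\ell_i|}{\lambda_i\sqrt{k_i}}\le\frac{C'tM^2\sqrt d}{\kappa}\sum_{i\ge1}\frac1{i^2}.
$$
Lemma 3.4 transfers the two bounds to the transcript. ∎

### 3.5 Completion of the Lower Bounds

*Proof of the lower bound in Theorem 2.2.* Take $r=0$, $d_0=d-n-m$ and $t=(1+d^{-1/4})n\varepsilon^2/d_0$. Then $t\sqrt n\to\gamma$ and $P(t\chi^2_{d_0}<n\varepsilon^2)\to0$. For each $n$, apply Lemma 3.1 and Proposition 3.3, letting $\Lambda\to\infty$. A test of level $\alpha_n\to\alpha$ has power at most
$$
P\big((1+t)\chi^2_{n-1}>c_{n-1,\alpha_n}\big)+o(1).
$$
By the central limit theorem, this converges to $\Phi(\gamma/\sqrt2-z_\alpha)$. ∎

*Proof of the lower bound in Theorem 2.3.* We first recall the classical bound. Fix $p=\mathcal N(0,I)$ and draw $\delta$ uniformly from $\{\pm\varepsilon/\sqrt d\}^d$. The chi-squared divergence of the resulting mixture from the null is
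$$
\cosh(n\varepsilon^2/d)^d-1\le e^{n^2\varepsilon^4/(2d)}-1.
$$
Hence $\varepsilon_*^2\ge c\sqrt d/n$, whatever $m$ and $r$ are. This proves the claim if $r>n$, $n>d/100$ or $\kappa=1$.

Otherwise, use Proposition 3.5 in the first case of the theorem, and Proposition 3.3 with $\Lambda$ large in the second. Their hypotheses hold, with $d_0\ge d/3$. By Pinsker's inequality, the bound in Proposition 3.3 is at most $\alpha+t\sqrt N$. Choose
$$
t=c_1\min\Big\{\frac{\kappa}{(m+1)^2\sqrt d},\ \frac1{\sqrt n},\ \sqrt{\frac n{dr}}\Big\},\qquad\varepsilon^2=\frac{c_2\,td}{n}.
$$
For small universal $c_1,c_2$, Lemma 3.1 bounds the power of every level-$0.05$ test by $1/2$. Hence $\varepsilon_*^2\ge c_2td/n$. Together with the classical bound, this is the lower bound in (1). ∎

## 4 Illustrations

We spell out the results for a shift of constant Mahalanobis length, in large dimension. These are consequences of the theorems; no simulations are reported.

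| Procedure | Order of the number of observations |
|---|---|
| Best test with the target known | $\sqrt d$ |
| $V_n$, with kernel and threshold as in Proposition 2.1 | at least $\kappa\sqrt{d/\log(\kappa d)}$ |
| Best test using scores at the observations | $\min\{\kappa\sqrt d,\ d^{2/3}\}$ |
| Best test with $m\le cd^{1/3}$ further scores and $r$ model samples | $\sqrt d\,\max\{1,\min\{\kappa/(m+1)^2,\ d^{1/6},\ \sqrt d/r\}\}$ |

**Comparison with a test that knows the target.** The normality experiment of Chwialkowski et al. has $\kappa=1$. For pure shifts in that case, access through scores costs at most a constant factor. The loss becomes unavoidable as soon as the condition number grows, and it reaches its full size at $\kappa\asymp d^{1/6}$. Beyond that point the kernel statistic continues to deteriorate, while the projection test does not.

**The number of model samples.** For $\kappa\ge d^{1/6}$ and $m=0$, up to order $d^{1/3}$ model samples give no improvement in rate. For $d^{1/3}\le r\le\sqrt d$, the optimal trade-off is $nr\asymp d$. Order $\sqrt d$ model samples, used together with the scores, recover the rate for a known target.

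**Markov chain output.** Independent observations satisfy the mixing assumptions of Chwialkowski et al. The lower bounds therefore apply to every test of the stated level that is designed for their dependent setting, whatever its thinning rule or bootstrap process.

## References

Bakry, D., Gentil, I. and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

Baringhaus, L. and Henze, N. A consistent test for multivariate normality based on the empirical characteristic function. *Metrika*, 35, 1988.

Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. Query lower bounds for log-concave sampling. *FOCS*, 2023.

Chwialkowski, K., Strathmann, H. and Gretton, A. A kernel test of goodness of fit. *ICML*, 2016.

Cribeiro-Ramallo, J., Aich, A., Kalinke, F., Aich, A. B. and Szabó, Z. The minimax lower bound of kernel Stein discrepancy estimation. arXiv:2510.15058, 2025.

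Gerber, P. R. and Polyanskiy, Y. Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 2024.

Gogolashvili, D. Minimax estimation of kernel Stein discrepancy: trace versus Hilbert–Schmidt scales. arXiv:2607.03367, 2026.

Gorham, J. and Mackey, L. Measuring sample quality with Stein's method. *NIPS*, 2015.

Grathwohl, W., Wang, K.-C., Jacobsen, J.-H., Duvenaud, D. and Zemel, R. Learning the Stein discrepancy for training and evaluating energy-based models without sampling. *ICML*, 2020.

Hagrass, O., Sriperumbudur, B. and Balasubramanian, K. Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. arXiv preprint, 2024.

Huang, K. H., Liu, X., Duncan, A. and Gandy, A. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *COLT*, 2023.

Ingster, Yu. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

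Liu, Q., Lee, J. and Jordan, M. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

Lloyd, J. R. and Ghahramani, Z. Statistical model criticism using kernel two sample tests. *NIPS*, 2015.

Lopes, M., Jacob, L. and Wainwright, M. J. A more powerful two-sample test in high dimensions using random projection. *NIPS*, 2011.

Schrab, A., Guedj, B. and Gretton, A. KSD aggregated goodness-of-fit test. *NeurIPS*, 2022.

Srivastava, M. S. Multivariate theory for analyzing high dimensional data. *Journal of the Japan Statistical Society*, 37, 2007.

# Appendix

## A Proofs

*Proof of Lemma 3.2.* We use induction on $m$, the case $m=0$ being trivial. Condition on the internal randomness of the algorithm. By rotation invariance, we may take its first query to be $e_1$; the rotation preserves $\|R\|$.

Write $W=G^\top G$, and rotate the $m$ rows of $G$ so that its first column has a single nonzero entry. This shows that $W_{11}\sim\chi^2_m$ and $W_{21}\mid W_{11}\sim\mathcal N(0,W_{11}I)$. It also shows that the Schur complement
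$$
W'=W_{22}-W_{21}W_{12}/W_{11}
$$
is Wishart with $m-1$ degrees of freedom, independently of the first column.

In particular, $We_1$ has a density. By continuity of translation in $L^1$, the laws of $We_1$ and $(W+R)e_1$ are uniformly close when $\|R\|$ is small.

Once the first column is known, each further product can be computed from one product with the Schur complement. For $W+R$, that complement is $W'+R'$, where
$$
R'=R_{22}+\frac{W_{21}W_{12}}{W_{11}}-\frac{(W_{21}+R_{21})(W_{12}+R_{12})}{W_{11}+R_{11}} .
$$
Given the first response, $R'$ is fixed and $W'$ retains its Wishart law. Moreover, $\sup_{\|R\|\le a}\|R'\|\to0$ almost surely as $a\to0$. The induction hypothesis and bounded convergence complete the proof. ∎

*Proof of Lemma 3.4.* We generate $U$ gradually. At each stage it is specified on a subspace $K$, and conditionally on the past it is uniform among the orthogonal extensions of that restriction.

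Initially, let $K$ be spanned by $\tilde v$, the $\tilde Y_l$ and the $D\tilde Y_l$. Choose $U$ on $K$ to be a uniformly random isometry. This produces the initial observations.

Suppose the $l$th query is $x$. Write $x=Uy+aw$, where $y\in K$ and $w$ is a unit vector orthogonal to $UK$. If $a\ne0$, then $U^\top w$ must be uniform on the unit sphere of $K^\perp$. Realise it as the normalised projection of $\omega_l$ onto $K^\perp$, and add it to $K$.

The vector $y'=U^\top x$ is now specified. If $Dy'\notin K$, extend $U$ to the normalised component of $Dy'$ orthogonal to $K$, by mapping it to a fresh uniform unit vector orthogonal to $UK$. Add that component to $K$. In either case, return $UDy'$.

Each extension is drawn from the correct conditional distribution, so the transcript has the correct law. After $l$ queries, $K$ lies in the span of the vectors $D^iu$, with $u$ in the list in (3) and $i\le l+1$. Represent every vector of $K$ by its coefficients in this spanning family. Multiplication by $D$ shifts the coefficients. All other operations require only inner products within the family, and these are the numbers (3). ∎

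*Proof of Proposition 2.1.* Take $\mu=0$, $A=\operatorname{diag}(\kappa^{-1},1,\dots,1)$ and $\delta=\varepsilon\sqrt\kappa\,e_1$. Couple the hypotheses by translating the sample by $\delta$.

Write $s_p(Z_i)=\bar S+b_i$, where $b_i=-A(Z_i-\bar Z)$. The last two terms of $h_p(Z_i,Z_j)$ depend only on the centred sample. Put $K=\sum_{i,j}\varphi(Z_i-Z_j)>0$. Completing the square gives
$$
n^2V_n=K\|\bar S+b\|^2+K',\qquad b=K^{-1}\sum_{i,j}\varphi(Z_i-Z_j)\,b_i .
$$
Here $K,K'$ and $b$ depend only on the centred sample, which is independent of $\bar S$.

Since $b$ is a convex combination of the $b_i$, we have $\mathbb E|e_1^\top b|\le C\sqrt{\log n/\kappa}$. The translation changes only the first coordinate of $\bar S$, by $-\varepsilon/\sqrt\kappa$. The expected absolute change in $\|\bar S+b\|^2$ is therefore at most $C\varepsilon(\varepsilon+\sqrt{\log n})/\kappa$.

Condition on the centred sample and on the first coordinate of $\bar S$, which fixes this change. The other coordinates contribute $1/n$ times a noncentral $\chi^2_{d-1}$ variable. That law is a mixture of central chi-squared laws with at least $d-1\ge2$ degrees of freedom, so the contribution has density at most $Cn/\sqrt d$. Multiplying the two bounds proves the claim. ∎

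*Proof of Theorem 2.4.* The statistic and the quantity $\eta^\top H^{-1}\eta$ are invariant under invertible affine changes of coordinates, so we may take $H=I$. Constants below may depend on $L$.

We use the standard fact that, under a density with $-\nabla^2\log q\succeq I$, every $1$-Lipschitz function has variance at most one and fourth central moment at most a universal constant (Bakry et al., 2014, Chapters 4 and 5). Together with the Cramér–Rao inequality, it gives $I/L\preceq\Sigma\preceq I$ for $\Sigma=\operatorname{Cov}_q(Z)$. Note also that $s_p$ is $L$-Lipschitz and that $w\neq0$ almost surely.

Suppose $q=p$, and condition on $w$. Integration by parts gives $\mathbb Ex_l=0$ and
$$
\mathbb Ex_l^2=w^\top\mathbb E[-\nabla^2\log p(Z)]\,w\ge\|w\|^2 .
$$
Also $\mathbb Ex_l^4\le C\|w\|^4$. Lyapunov's theorem and Chebyshev's inequality show that $\tau_n$ converges to $\mathcal N(0,1)$, uniformly in $w$, $d$ and $p$.

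Under the alternative, put $\varepsilon=\|\eta\|$ and $b=\varepsilon^2+d/j$, so that $\mathbb E\|\bar S_1\|^2\le Cb$. We have $\mathbb E[w\mid\bar S_1]=\Sigma\bar S_1$. The fourth moment bound gives $\operatorname{Var}(e^\top w\mid\bar S_1)\le C\|\bar S_1\|^2/j$ for every unit vector $e$. Hence
$$
\mathbb E[w^\top\eta]\ge\frac{\varepsilon^2}L,\qquad\operatorname{Var}(w^\top\eta)\le\frac{C\varepsilon^2(b+1)}j,\qquad\mathbb E\|w\|^2\le Cb\Big(1+\frac dj\Big).
$$
The assumption on $\varepsilon$ makes the variance $o(\varepsilon^4)$, and gives $j\varepsilon^4/(b(1+d/j))\to\infty$. So $a=w^\top\eta/\|w\|$ satisfies $\sqrt j\,a\to\infty$ in probability.

Given $w$, the variables $x_l/\|w\|$ are i.i.d. with mean $a$ and variance at most $L^2$. Their sum is $ja+O_P(\sqrt j)$, and their sum of squares is $O_P(j(a^2+1))$. Thus $\tau_n\to\infty$ in probability.

Finally, if $q$ is the translate of $p$ by $\delta$, then $\eta=\mathbb E_p[s_p(X+\delta)-s_p(X)]$. Strong log-concavity gives $-\delta^\top\eta\ge\|\delta\|^2$, and hence $\|\eta\|\ge\|\delta\|$. ∎
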